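# Differentially private location estimators for arbitrary data and unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private estimation of a location parameter in $\mathbb R^d$ when neither the tails nor the shape of the data are known. We construct a polynomial-time $(\varepsilon,\delta)$-differentially private estimator that accepts unbounded data. Up to a prescribed resolution, its output is always a weighted average of the observations in which only $\tilde O(d/\varepsilon)$ units of weight have been changed. Privacy therefore costs no more than the deletion of $\tilde O(d/\varepsilon)$ observations, in all norms at once. Under two finite moments and unknown covariance, the Mahalanobis error is $\tilde O(\sqrt{d/(n\varepsilon)})$. Earlier estimators with a sample size nearly linear in $d$ needed sub-Gaussian tails or bounded higher moments. With more than two moments, the same estimator has a sub-Gaussian leading term. With no moments, it yields an approximate multivariate median. We prove that the two-moment rate is optimal up to a logarithmic factor, and that pure differential privacy requires at least order $d^2$ observations.

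**Keywords:** Differential privacy, heavy tails, Mahalanobis distance, M-estimators of scatter, Tukey depth.

## 1. Introduction

Differential privacy [14] limits the effect that one record can have on the distribution of a published statistic. Most private estimators of location meet this requirement by clipping the data to a region and adding noise of the same size. The region encodes prior knowledge of the position, scale and shape of the data.

Avella-Medina and Brunel [2] asked which sub-Gaussian guarantees survive privacy when the data are unbounded and heavy tailed. They obtained such guarantees for the univariate median. For the mean under two moments they found that the natural private estimators fail, and they suggested turning to other robust statistics. In this paper we follow that suggestion in arbitrary dimension. We determine the private deviations of the mean under two moments, up to a logarithmic factor, when the covariance is unknown.

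### 1.1 Motivation

Let $X_1,\dots,X_n$ be iid with mean $\mu$ and covariance $\Sigma$, and write $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|$. The empirical mean satisfies

$$\mathbb E\|\bar X_n-\mu\|_\Sigma^2=d/n.\tag{1}$$

This needs no tail assumption and no knowledge of $\Sigma$, and it controls every linear functional at the scale of its own standard deviation. Existing private analogues of (1) give up one of the first two features.

If a bound $\Sigma\preceq\mathrm{Id}$ is known, the optimal private Euclidean error under two moments has order $\sqrt{d/(n\varepsilon)}$ [19]. The general conversions of robust estimators into private ones [1, 16] likewise measure the error in a norm known to the algorithm. One can first learn $\Sigma$ privately, but this takes about $d^{3/2}$ observations even for Gaussian data [17, 18].

Brown et al. [7] showed that $\tilde O(d)$ observations suffice with unknown $\Sigma$ if the data are sub-Gaussian. Liu, Kong and Oh [24] treated bounded moments of order greater than two, in exponential time. The polynomial-time estimators of [8, 12] are accurate when all observations have small leverage. Two moments do not ensure this, because a few observations may carry all the variance in some directions, however large $n$ is. To our knowledge, no private estimator with nearly linear sample size was known in this setting, even with unlimited computation.

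### 1.2 Our contributions

- **A guarantee for arbitrary data.** Theorem 1 gives a private estimator whose output always lies within distance $\rho$ of a weighted average of the data. For data of norm at most $R$, the weights lie in $[0,2]$ and differ from $1$ by a total of
$$m=O\Big(\frac d\varepsilon\log\frac n\delta\,\log\frac{nR}{\rho}\Big),$$
provided $n\ge2m$. The algorithm is not given $R$. In every norm, the distance from this average to the empirical mean is at most four times the largest effect of deleting $m$ observations. Dick et al. [11] studied this benchmark for the univariate mean.

- **Deviations under heavy tails.** Theorem 2 gives a private version of (1) with high probability. Under $q>2$ moments the leading term is $\sqrt{(d+\log(1/\alpha))/n}$ at confidence $1-\alpha$. The estimator uses neither $q$ nor the moment constant.

- **A multivariate median.** From $\tilde O(d/\varepsilon)$ arbitrary points we obtain, in polynomial time and up to resolution $\rho$, a private point in their convex hull with Tukey depth $\Omega(n/d)$. The exponential mechanism with Tukey depth uses about $d^2\log(R/\rho)/\varepsilon$ points for this task. The private convex hull algorithms of [3, 20, 21] work with data on a grid and use higher powers of $d$. Those of [3, 20] find an exact point of the hull, and [3] has a much weaker dependence on the grid size.

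- **Lower bounds.** Theorem 3 shows that under two moments the factors $\log(1/\delta)$ and $\log(1/\alpha)$ must multiply the dimension, the latter up to a factor $\log d$. It also shows that $\delta=0$ forces a quadratic dependence on $d$, and that some dependence on the range of scales is unavoidable.

Our construction combines several known ideas. Calibrating noise to a slowly varying scale is the principle of smooth sensitivity [26], used in [2]. Shaping Gaussian noise by a matrix that is never released comes from [7]. Our matrix is an M-estimator of scatter in the tradition of [25, 27], computed in homogeneous coordinates as in [22]. Geodesic convexity of such estimators and of their penalized versions is developed in [28, 13]. Stability through strong convexity is standard in private optimization [9]. Cherapanamjeri [10] used the related radial isotropic position to compute deep points without privacy.

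The new step is that one penalized estimating equation does two jobs. It makes the scatter matrix stable on *all* data sets, so that no test for favorable data is needed. It also allows the privacy noise to be rewritten as a small change in the weights of the observations.

## 2. Preliminaries

### 2.1 Definitions

Throughout, $n>d\ge1$ and $\varepsilon\in(0,1]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Two data sets in $(\mathbb R^d)^n$ are *neighbors* if they differ in at most one entry.

**Definition 1.** A random function $\tilde h$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P[\tilde h(x)\in E]\le e^\varepsilon\,\mathbb P[\tilde h(x')\in E]+\delta$ for all neighbors $x,x'$ and all Borel sets $E$.

**Definition 2.** Let $m\le n/2$. An *$m$-reweighted mean* of $x$ is a point
$$\nu=\frac{\sum_i\omega_ix_i}{\sum_i\omega_i},\qquad\text{where }\omega\in[0,2]^n\text{ and }\sum_{i=1}^n|\omega_i-1|\le m.$$
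It *avoids* a set $J$ of indices if the weights can be chosen to vanish on $J$.

This notion is affine equivariant. Let $\bar x$ be the empirical mean, and $\bar x_{-J}$ the mean of the observations outside $J$.

**Lemma 1.** *If $m$ is an integer and $\nu$ is an $m$-reweighted mean of $x$, then every seminorm $\|\cdot\|_*$ satisfies*
$$\|\nu-\bar x\|_*\le4\max_{|J|\le m}\|\bar x_{-J}-\bar x\|_*.$$

All lemmas are proved in the Appendix. Running times count real arithmetic operations, elementary functions, random draws and spectral decompositions.

### 2.2 Background

We use the Laplace mechanism, post-processing and adaptive composition, under which the parameters $\varepsilon$ and $\delta$ add up [15]. Iterating Definition 1 shows that, if $x$ and $x'$ differ in at most $j$ entries,

$$\mathbb P[\tilde h(x)\in E]\le e^{j\varepsilon}\big(\mathbb P[\tilde h(x')\in E]+\delta/\varepsilon\big).\tag{2}$$

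The next lemma is a version of the Gaussian comparison used in [7].

**Lemma 2.** *Let $L\ge1$ and $\tau>0$, and let $A,A'$ be positive definite. Suppose that*
$$\big\|\log(A^{-1/2}A'A^{-1/2})\big\|_F\le\frac{\varepsilon}{28L},\qquad\|A^{-1/2}(y'-y)\|\le\frac{\tau\varepsilon}{16\sqrt L}.$$
*Then $\mathcal N(y,\tau^2A)(E)\le e^{\varepsilon/2}\mathcal N(y',\tau^2A')(E)+3e^{-L}$ for every Borel set $E$.*

We also need three published results.

**(F1)** (Laurent and Massart [23].) Let $g$ be standard Gaussian and $E\succeq0$. Each of the events $g^\top Eg-\operatorname{tr}E>2\|E\|_F\sqrt t+2\|E\|t$ and $\operatorname{tr}E-g^\top Eg>2\|E\|_F\sqrt t$ has probability at most $e^{-t}$.

**(F2)** (Bousquet's inequality; see [5, Chapter 12].) Let $Z=\sup_f\sum_{i=1}^n(f(Y_i)-\mathbb Ef(Y_i))$ for iid $Y_i$ and a countable class with $\operatorname{Var}f\le\sigma^2$ and $|f-\mathbb Ef|\le U$. With probability at least $1-e^{-t}$, we have $Z\le2\mathbb EZ+\sigma\sqrt{2nt}+\frac43Ut$.

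**(F3)** (Bun et al. [6].) Suppose that a $(1/5,1/(50N^2))$-private algorithm, given any $N$ points of $\{1,\dots,T\}$, returns a point between their minimum and maximum with probability at least $3/4$. Then $N=\Omega(\log^*T)$, where $\log^*$ is the iterated logarithm. Moreover, running an $(\varepsilon,\delta)$-private algorithm on $n$ draws with replacement from $N\ge2n$ records is $(6\varepsilon n/N,\ 4e^{6\varepsilon n/N}n\delta/N)$-private.

## 3. Location estimation

### 3.1 A private reweighted mean via ellipsoid calibration

The estimator takes as parameters $\varepsilon$, $\delta\in(0,1)$, a resolution $\rho>0$ and an integer $k\in\{0,\dots,n\}$, which is the number of outliers it must tolerate. We do not optimize numerical constants. Set
$$D=d+1,\qquad L=\log(20n/\delta),\qquad\gamma=7000L/\varepsilon.$$

**Step 1: range of scales.** Compute
$$b(x)=\min_{t\ge0}\Big\{t+\frac{\#\{i:\|x_i\|>\rho e^t\}}{\gamma D}\Big\}.$$
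Draw $\zeta$ with density $(L/2)e^{-L|\zeta|}$, and reset it to $0$ if $|\zeta|>1$. Let
$$B=b(x)+\zeta+1+\log(2n),\qquad\lambda=\gamma B+6k,\qquad\tau=2400B\sqrt L/\varepsilon.$$
Discard the observations with $\|x_i\|>\rho e^B$, and lift the others to $z_i=e^{2B}(1,x_i/\rho)\in\mathbb R^D$. Sums involving lifted quantities run over the retained indices.

**Step 2: scatter.** For a positive definite $D\times D$ matrix $A$, write
$$A^{-1/2}z_i=e^{s_i}u_i\ \text{ with }\|u_i\|=1,\qquad c_i=\tanh(s_i^+),\qquad w_i=\frac1{\cosh(s_i^+)},$$
where $s^+=\max(s,0)$. Observations in the ellipsoid $\{z:z^\top A^{-1}z\le1\}$ have $c_i=0$ and $w_i=1$. Define
$$S=\sum_ic_iu_iu_i^\top,\qquad G_x(A)=\frac\lambda B\log A-S.$$
Starting from $A=\mathrm{Id}$, repeat the update $A\leftarrow A^{1/2}\exp\big(-G_x(A)/(4n+4\lambda)\big)A^{1/2}$ until

$$\|G_x(A)\|_F\le1.\tag{3}$$

This is gradient descent on the penalized objective
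$$F_x(A)=2\sum_i\log\cosh(s_i^+)+\frac{\lambda}{2B}\|\log A\|_F^2.$$

**Step 3: clipping and noise.** Let $\Pi$ be the orthogonal projector onto the eigenvectors of $A$ with eigenvalue at most $e^B$, and let $M=S+\lambda\Pi$. Draw $g\sim\mathcal N(0,\mathrm{Id})$ and put $h_0=\tau M^{-1}g$. Reset $g$ and $h_0$ to $0$ unless

$$\max_i|\langle u_i,h_0\rangle|\le\tfrac12\quad\text{and}\quad\|h_0\|_\infty\le\tfrac12.\tag{4}$$

Let $y=\sum_iw_iz_i$ and $\tilde y=y+\tau A^{1/2}g$.

**Step 4: release.** Write $\tilde y=(\tilde y_0,\tilde y_1)\in\mathbb R\times\mathbb R^d$. Output $\tilde\mu(x)=\rho\,\tilde y_1/\tilde y_0$, or $0$ if $\tilde y_0=0$.

**Theorem 1.** *The estimator $\tilde\mu$ is $(\varepsilon,\delta)$-differentially private on $(\mathbb R^d)^n$, and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. Moreover, there is a universal constant $C_1$ with the following property. Let $x\in(\mathbb R^d)^n$, $R\ge\rho$ and $m$ satisfy*

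$$C_1\Big(\frac d\varepsilon\log\frac n\delta\,\log\frac{nR}\rho+dk+\#\{i:\|x_i\|>R\}\Big)\le m\le\frac n2.\tag{5}$$

*Then, for every realization of the noise and every set $J$ of at most $k$ indices, there is an $m$-reweighted mean $\nu$ of $x$ that avoids $J$ and satisfies $\|\tilde\mu(x)-\nu\|\le\rho$.*

The accuracy statement has no failure probability, and one output serves for all sets $J$. The coordinate system enters only through $\rho$ and $R$.

*Proof.* We first show that the ellipsoid and the clipped sum are stable, which gives privacy. We then express the noise in terms of the observations, which gives accuracy. The following three lemmas hold for every data set and every fixed $B\ge\log(2n)$.

**Lemma 3.** *Step 2 stops after at most $56nB(n+\lambda)$ updates. At that point $S\preceq8\lambda\,\mathrm{Id}$ and $M\succeq(\lambda-2)\mathrm{Id}$.*

**Lemma 4.** *Let $(A,y)$ and $(A',y')$ be computed from neighboring data sets with the same $B$. Then*
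$$\big\|\log(A^{-1/2}A'A^{-1/2})\big\|_F\le4B/\lambda,\qquad\|A^{-1/2}(y-y')\|\le150B.$$

**Lemma 5.** *Suppose that (4) holds and $|J|\le k$. There are weights $\omega\in[0,2]^n$, vanishing on $J$ and on the discarded indices, such that*
$$\sum_{i=1}^n|\omega_i-1|\le18\lambda D,\qquad\Big\|\tilde y-\sum_i\omega_iz_i\Big\|\le\lambda\sqrt D\,e^{B/2},$$
*provided that at most $\lambda D$ observations were discarded.*

*Privacy.* Consider an idealized algorithm that omits both resets and replaces $B$ by $\max(B,\log 2n)$. The function $b$ has global sensitivity at most $1/(\gamma D)$, so $B$ is $(\varepsilon/2,0)$-private. Given $B$, Lemma 4 verifies the hypotheses of Lemma 2, because
$$\frac{4B}\lambda\le\frac4\gamma\le\frac{\varepsilon}{28L},\qquad150B=\frac{\tau\varepsilon}{16\sqrt L}.$$
By composition and post-processing, the idealized algorithm is $(\varepsilon,3e^{-L})$-private.

The first reset has probability $e^{-L}$. Condition (4) involves at most $n+D\le2n$ centered Gaussian variables. By Lemma 3, each has variance at most $\tau^2/(\lambda-2)^2\le1/(8L)$. The second reset therefore has probability at most $4ne^{-L}$. On every input, the actual and idealized algorithms are thus within $(4n+1)e^{-L}$ in total variation. Since
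$$3e^{-L}+(1+e)(4n+1)e^{-L}\le20ne^{-L}=\delta,$$
the estimator is $(\varepsilon,\delta)$-private.

*Running time.* One computes $b(x)$ by sorting the norms. Taking $t=0$ gives $b(x)\le n$, so Lemma 3 gives a polynomial bound.

*Accuracy.* Let $t_*$ attain the minimum defining $b(x)$. As $B\ge b(x)\ge t_*$, at most $\gamma Db(x)\le\lambda D$ observations are discarded. Condition (4) always holds after Step 3, so Lemma 5 applies.

Taking $t=\log(R/\rho)$ in the definition of $b$ gives
$$\lambda D\le\gamma D\big(\log(2nR/\rho)+2\big)+\#\{i:\|x_i\|>R\}+6kD.$$
Hence $18\lambda D\le m$ if $C_1$ is large enough. Let $W=\sum_i\omega_i$ and $\nu=W^{-1}\sum_i\omega_ix_i$. Then $\nu$ is an $m$-reweighted mean that avoids $J$. Also $\|\nu\|\le\rho e^B$ and $W\ge n-m\ge18\lambda D$. By Lemma 5,
$$e^{-2B}\tilde y=(W+f_0,\ W\nu/\rho+f_1),\qquad\|(f_0,f_1)\|\le\lambda\sqrt De^{-3B/2}\le We^{-3B/2}/18.$$
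Therefore
$$\|\tilde\mu(x)-\nu\|=\frac{\|\rho f_1-f_0\nu\|}{W+f_0}\le\frac{\rho(1+e^B)e^{-3B/2}}{17}\le\rho.\qquad\square$$

### 3.2 Deviations of the private mean

For $K\ge1$, let $\mathcal P_K$ be the set of all distributions on $\mathbb R^d$ with $\|\mu\|\le K$ and $K^{-1}\mathrm{Id}\preceq\Sigma\preceq K\,\mathrm{Id}$. Our bounds depend on $K$ only through its logarithm.

**Assumption 1.** For some $q\ge2$ and $\kappa\ge1$, we have $\mathbb E|\langle v,X_1-\mu\rangle|^q\le\kappa^q(v^\top\Sigma v)^{q/2}$ for all $v\in\mathbb R^d$.

Every distribution with a covariance matrix satisfies this with $q=2$ and $\kappa=1$.

**Theorem 2.** *There is a universal constant $C_2$ with the following property. Let $\alpha\in(0,1)$ and $t=\log(3/\alpha)$, and suppose that*
$$m:=C_2\,d\Big(\frac{\log(n/\delta)\log(nK)}{\varepsilon}+t\Big)\le\frac n2.$$
*Run the estimator with $\rho=(nK)^{-1/2}$ and $k=\lceil3t\rceil$ on an iid sample from a distribution in $\mathcal P_K$ that satisfies Assumption 1. With probability at least $1-\alpha$,*
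$$\|\tilde\mu(X)-\mu\|_\Sigma\le17\sqrt{\frac dn}+6\sqrt{\frac{\log(3/\alpha)}n}+17\kappa\Big(\frac mn\Big)^{1-1/q}.$$
*In particular, for every distribution in $\mathcal P_K$, the error is at most $40\sqrt{m/n}$ with this probability.*

*Proof.* Let $R^2=n(K^2+dK)$, so that $\mathbb P[\|X_1\|>R]\le1/n$ and $nR/\rho\le(nK)^3$. A binomial variable $N$ with mean at most $t$ satisfies

$$\mathbb P[N>3t]\le e^{-3t}\,\mathbb Ee^N\le e^{-3t+(e-1)t}\le e^{-t}.\tag{6}$$

Since $t\ge1$, condition (5) holds with probability at least $1-e^{-t}$ when $C_2$ is large enough. It remains to choose which observations the weights should avoid.

**Lemma 6.** *Suppose that Assumption 1 holds, $t\ge1$ and $dt\le m\le n/2$. With probability at least $1-2e^{-t}$, there is a set $J$ of at most $3t$ indices such that every $m$-reweighted mean $\nu$ avoiding $J$ satisfies*
$$\|\nu-\mu\|_\Sigma\le16\sqrt{d/n}+6\sqrt{t/n}+17\kappa(m/n)^{1-1/q}.$$

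Apply Theorem 1 with this $J$. The resolution adds at most $\rho\sqrt K=n^{-1/2}$ to the error, and a union bound finishes the proof. $\square$

The first two terms in Theorem 2 are, up to constants, the deviations of the empirical mean of a Gaussian sample. If $q>2$ and $\delta$ is polynomial in $1/n$, the third term is of smaller order in $n$.

For sub-Gaussian data we may take $\kappa=O(\sqrt q)$ and $q=\max(2,\log(n/m))$. The third term is then $\tilde O(d/(n\varepsilon))$, which recovers the rate of [7, 8, 12] up to logarithmic factors. One of these factors is $\log K$, which those papers avoid. Section 4 shows that a dependence on $K$ is necessary once tail assumptions are dropped.

### 3.3 A private multivariate median

Choosing $k$ as large as possible gives a guarantee that involves no moments.

**Corollary 1.** *Let $R\ge\rho$ and $\max_i\|x_i\|\le R$. Suppose that $n\ge4C_1\frac d\varepsilon\log\frac n\delta\log\frac{nR}\rho$, and take $k=\lfloor n/(4C_1d)\rfloor$. Then $\tilde\mu(x)$ is always within distance $\rho$ of the convex hull of the data, and every unit vector $v$ satisfies*
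$$\#\big\{i:\langle v,x_i\rangle\ge\langle v,\tilde\mu(x)\rangle-\rho\big\}>\frac n{4C_1d}.$$

*Proof.* Condition (5) holds with $m=n/2$, which gives the first claim. If the displayed set had at most $k$ elements, we could take it as $J$. Every reweighted mean $\nu$ avoiding $J$ would then have $\langle v,\nu\rangle<\langle v,\tilde\mu(x)\rangle-\rho$, contradicting Theorem 1. $\square$

The order $n/d$ is optimal even without privacy, as shown by data split evenly among the vertices of a large simplex.

## 4. Discussion on optimality

Say that an estimator has *radius $r$ at level $\alpha$* if $\mathbb P[\|\tilde\mu-\mu\|_\Sigma>r]\le\alpha$ for every distribution in $\mathcal P_K$.

**Theorem 3.** *There is a universal $c>0$ such that the following hold whenever $n>d\ge2$ and $K\ge(30n)^6$.*

*(a) If $0\le\delta\le\varepsilon/500$, every $(\varepsilon,\delta)$-private estimator with radius $r$ at level $1/2$ satisfies*
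$$r^2\ge c\min\Big\{1,\ \frac{d\log(\varepsilon/\delta)}{n\varepsilon},\ \frac{d^2\log K}{n\varepsilon}\Big\}.$$

*(b) Every estimator, private or not, with radius $r$ at level $\alpha\le1/100$ satisfies*
$$r^2\ge c\min\Big\{1,\ \frac{d\log(1/\alpha)}{n\log(2d)}\Big\}.$$

*(c) If $\delta\le c/n^2$ and an $(\varepsilon,\delta)$-private estimator has radius $1$ at level $1/10$, then $n\ge c\log^*K$.*

Suppose in addition that $K^{-d}\le\delta\le n^{-2}$ and $\alpha\le1/100$, and that $n$ is as large as Theorem 2 requires. Theorems 2 and 3 then show that the optimal private radius is within a factor $O(\sqrt{\log K})$ of
$$\sqrt{\frac dn\Big(\frac{\log(1/\delta)}\varepsilon+\log\frac1\alpha\Big)}.$$
At constant confidence this exceeds both the non-private rate (1) and the private rate with known covariance. It quantifies the loss that was anticipated in [2]. For $\delta=0$, part (a) shows that a small constant error requires $\Omega(d^2\log K/\varepsilon)$ observations.

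*Proof.* Parts (a) and (b) use distributions with many rare clusters. Let $\ell=\lfloor d/2\rfloor$. Let $\Theta$ be a matrix with independent columns $\theta_1,\dots,\theta_\ell$, each uniform on the unit ball of $\mathbb R^{d-\ell}$. Fix $p\in[1/(4n^2),1/\ell]$.

Given $\Theta$, an observation is $V+K^{-1/2}Z$, where $Z$ is standard Gaussian and independent of $V$. The vector $V$ equals $(e_j,\theta_j)$ with probability $p$ for each $j\le\ell$, and equals $0$ otherwise. This law belongs to $\mathcal P_K$. It remains there if we move probability from a cluster to $0$.

Suppose that an estimator has radius $r\le\sqrt{\ell p}/4$ at level $1/2$. Write its output as $(a,a')\in\mathbb R^\ell\times\mathbb R^{d-\ell}$. When its error is at most $r$, every matrix $Q$ satisfies $\|Q(\tilde\mu-\mu)\|\le r\|Q\Sigma Q^\top\|^{1/2}$. The choices $Q=(\mathrm{Id},0)$ and $Q=(-\Theta,\mathrm{Id})$ give
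$$\sum_j(a_j-p)^2\le2pr^2\le\ell p^2/8,\qquad\|a'-\Theta a\|\le r\sqrt{2\ell/K}.$$
By the first inequality, $a_j\ge p/2$ for at least half of the indices. Define
$$E_j=\big\{a_j\ge p/2,\ \|a'-\Theta a\|\le r\sqrt{2\ell/K}\big\}.$$
Averaging over $j$ gives an index with $\mathbb P[E_j]\ge1/4$. If $N_j$ counts the observations from cluster $j$, Markov's inequality yields

$$\mathbb P[E_j,\ N_j\le8np]\ge1/8.\tag{7}$$

In each part we choose $p$ so that (7) is impossible. It follows that $r>\sqrt{\ell p}/4$, which is the stated bound.

*(a)* Let $\Lambda=\min\{\log(\varepsilon/\delta),(d/8)\log K\}$, so that $\Lambda\ge6$. Take $p=\min\{1/\ell,\Lambda/(16n\varepsilon)\}$, which is at least $1/(3n)$. On $E_j$, the vector $\theta_j$ lies within distance
$$\frac{2r}{p}\sqrt{\frac{2\ell}K}\le\frac{\ell}{\sqrt{pK}}\le K^{-1/4}$$
of the point $a_j^{-1}(a'-\sum_{l\ne j}a_l\theta_l)$.

Now replace $V$ by $0$ in all observations from cluster $j$. On the modified sample, the output and the other columns are jointly independent of $\theta_j$. The event $E_j$ then has probability at most $K^{-(d-\ell)/4}\le e^{-\Lambda}$. Apply (2) conditionally on $\Theta$ and the two samples. This bounds the left side of (7) by
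$$e^{8np\varepsilon}(e^{-\Lambda}+\delta/\varepsilon)\le2e^{-\Lambda/2}<1/8.$$

*(b)* Take $p=\min\{1/\ell,\ \log(1/\alpha)/(16n\log(4\ell))\}$. Lower the probability of cluster $j$ to $p/(4\ell)$, moving the difference to $0$. We have $1/K\le p/(4\ell)$. Under the new law, an error of at most $r$ therefore forces
$$a_j\le\frac p{4\ell}+r\sqrt{\frac p{2\ell}}<\frac p2.$$
Thus $E_j$ has probability at most $\alpha$ under the new law. On the other hand, each sequence of cluster labels keeps at least a fraction $(4\ell)^{-N_j}$ of its probability. By (7), $\alpha\ge(4\ell)^{-8np}/8\ge\sqrt\alpha/8$, which contradicts $\alpha\le1/100$.

*(c)* We use a random prefix, as in [6]. Let $T=\lfloor\log K/\log10^4\rfloor$ and $N=30n$, and let $t_1,\dots,t_N\in\{1,\dots,T\}$ be given. Draw $\xi$ uniformly from $[0,1]$, and put $\xi_t=100^{-t}\lfloor100^t\xi\rfloor$.

Generate $n$ observations with first coordinate $\xi_{t_I}+100^{-T}Z$, using a fresh uniform index $I$ and a fresh standard Gaussian $Z$ each time. Let the other coordinates be independent standard Gaussians. Given $\xi$, this is an iid sample from a law in $\mathcal P_K$. Let $a$ be the first coordinate of the estimate. Return the largest $\hat t\in\{1,\dots,T\}$ with $|a-\xi|\le3\cdot100^{-\hat t}$, or $1$ if there is none. By (F3), this procedure is $(1/5,\delta)$-private.

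Let $t_-$ and $t_+$ be the smallest and largest inputs. The first coordinate has mean within $100^{-t_-}$ of $\xi$ and standard deviation at most $2\cdot100^{-t_-}$. Hence $\hat t\ge t_-$ with probability at least $0.9$. Given $\xi_{t_+}$ and $a$, the variable $\xi$ is uniform on an interval of length $100^{-t_+}$. Hence $\mathbb P[\hat t>t_+]\le0.06$. The lower bound in (F3) now gives the claim. $\square$

## 5. Conclusion

A penalized M-estimator of scatter gives a private location estimator that behaves, on arbitrary data, like a slightly reweighted empirical mean. It attains the optimal Mahalanobis deviations under two moments up to a logarithmic factor. It has a sub-Gaussian leading term under higher moments, and it runs in polynomial time.

We have not determined the exact dependence on the range of scales. Our sample size grows like $\log K$, while the lower bound grows like $\log^*K$. It remains open whether an iterated logarithm is compatible with a nearly linear dependence on $d$. Our numerical constants are also large, and a practical version would need a sharper privacy analysis and a treatment of finite precision.

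## Appendix

### Proof of Lemma 1

We have $\nu-\bar x=W^{-1}\sum_i(\omega_i-1)(x_i-\bar x)$, where $W=\sum_i\omega_i\ge n/2$. The positive and negative parts of $(\omega_i-1)_i$ both lie in the polytope $\{a\in[0,1]^n:\sum_ia_i\le m\}$. Its vertices are the indicators of sets $J$ with $|J|\le m$. For such a set,
$$\sum_{i\in J}(x_i-\bar x)=-(n-|J|)(\bar x_{-J}-\bar x).$$
The claim follows by convexity and the triangle inequality. $\square$

### Proof of Lemma 2

After an affine change of variables, the two laws are $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(v,e^\Delta)$. Here $\eta:=\|\Delta\|_F\le\varepsilon/(28L)$ and $\|v\|\le\varepsilon/(16\sqrt L)$. With $Q=e^{-\Delta}-\mathrm{Id}$, their log-likelihood ratio at $g$ is
$$\tfrac12\operatorname{tr}(\Delta+Q)+\tfrac12(g^\top Qg-\operatorname{tr}Q)-g^\top e^{-\Delta}v+\tfrac12v^\top e^{-\Delta}v.$$
We have $\operatorname{tr}(\Delta+Q)\le\eta^2$, $\|Q\|_F\le2\eta$ and $\|e^{-\Delta}\|\le2$.

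Let $g\sim\mathcal N(0,\mathrm{Id})$. Apply (F1) to the positive and negative parts of $Q$, and the Gaussian tail bound to the linear term. Outside an event of probability $3e^{-L}$, the log-likelihood ratio is at most
$$\eta^2/2+6\eta L+2\sqrt{2L}\|v\|+\|v\|^2\le7\eta L+4\sqrt L\|v\|\le\varepsilon/2.$$
Integrating over $E$ proves the lemma. $\square$

### Derivatives of the objective

For symmetric $H$, let $A_t=A^{1/2}e^{tH}A^{1/2}$ and $f(t)=F_x(A_t)$. The function $f$ has a locally Lipschitz derivative. We claim that

$$f'(0)=\operatorname{tr}(G_x(A)H),\qquad|f'(t)|\le\|G_x(A_t)\|_F\|H\|_F,\tag{8}$$

and that, for almost every $t$,

$$\frac\lambda B\|H\|_F^2\le f''(t)\le\Big(2n+\frac\lambda B\big(1+\|\log A_t\|\big)\Big)\|H\|_F^2.\tag{9}$$

We can write $A^{1/2}e^{tH/2}=A_t^{1/2}O$ with $O$ orthogonal. Then $A_{t+s}=A_t^{1/2}e^{sOHO^\top}A_t^{1/2}$, so it suffices to compute derivatives at $t=0$.

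For the data terms, $s_i(t)=s_i(0)+\frac12\log(u_i^\top e^{-tH}u_i)$. Thus
$$s_i'(0)=-\tfrac12u_i^\top Hu_i,\qquad s_i''(0)=\tfrac12\big(u_i^\top H^2u_i-(u_i^\top Hu_i)^2\big)\in\big[0,\tfrac12\|H\|^2\big].$$
The function $2\log\cosh(s^+)$ has derivative $2\tanh(s^+)\in[0,2]$, which is nondecreasing and $2$-Lipschitz. Each data term therefore contributes $-c_iu_i^\top Hu_i$ to $f'(0)$, and between $0$ and $\frac32\|H\|^2$ to $f''$.

For the penalty, let $\chi(a)=\frac12\log^2a$ and work in a basis where $A=\operatorname{diag}(a_j)$. The first derivative of $\operatorname{tr}\chi(A_t)$ at $0$ is $\operatorname{tr}(H\log A)$. By the divided-difference formula for matrix functions [4, Chapter V], the second derivative is
$$\sum_{j,l}\Big(a_ja_l\frac{\chi'(a_j)-\chi'(a_l)}{a_j-a_l}+\frac{\log a_j+\log a_l}2\Big)H_{jl}^2=\sum_{j,l}\sigma_{jl}\coth(\sigma_{jl})\,H_{jl}^2.$$
Here $\sigma_{jl}=\frac12\log(a_j/a_l)$, and the coefficients are defined by continuity when $a_j=a_l$. Since $1\le\sigma\coth\sigma\le1+|\sigma|$ and $|\sigma_{jl}|\le\|\log A\|$, both (8) and (9) follow.

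### Proof of Lemma 3

Note that $B\ge\log4>1$ and $1\le\|z_i\|^2\le2e^{6B}$. Hence $F_x(\mathrm{Id})\le7nB$. Suppose that $F_x(A)\le7nB$. Then
$$\frac\lambda B\|\log A\|_F\le\sqrt{14n\lambda}\le2(n+\lambda).$$
Put $\Lambda=4(n+\lambda)$ and $H=-G_x(A)/\Lambda$. Since $\|S\|_F\le n$, we have $\|H\|_F\le1$. It follows that $\|\log A_t\|\le\|\log A\|+1$ on $[0,1]$, and (9) gives $f''\le\Lambda\|H\|_F^2$ there. By (8), one update lowers $F_x$ by at least $\|G_x(A)\|_F^2/(2\Lambda)$. This exceeds $1/(2\Lambda)$ as long as (3) fails. As $F_x\ge0$, there are at most $14nB\Lambda$ updates.

Now assume (3). Let $a$ be the largest eigenvalue of $A$, with unit eigenvector $v$. Because $c_i>0$ only if $s_i>0$,
$$v^\top Sv=\sum_i\frac{c_i\langle v,z_i\rangle^2}{a\,e^{2s_i}}\le\frac{2ne^{6B}}a\le\frac{e^{7B}}a.$$
If $a>e^{7B}$, then (3) would give $7\lambda<(\lambda/B)\log a\le2$, which is false. So $\log A\preceq7B\,\mathrm{Id}$, and (3) gives $S\preceq(7\lambda+1)\mathrm{Id}\preceq8\lambda\,\mathrm{Id}$.

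Finally, (3) and $S\succeq0$ imply $(\lambda/B)\log A\succeq-\mathrm{Id}$. The matrix $(\lambda/B)\log A+\lambda\Pi$ is diagonal in an eigenbasis of $A$, and all its eigenvalues are at least $\lambda-1$. By (3), it differs from $M$ by at most $1$ in operator norm. $\square$

### Proof of Lemma 4

Let $\Delta=\log(A^{-1/2}A'A^{-1/2})$. The matrices $G_x(A')$ and $G_{x'}(A')$ differ by at most two terms, each of Frobenius norm at most $1$. Hence $\|G_x(A')\|_F\le3$. Applying (8) and (9) with $H=\Delta$ gives
$$\frac\lambda B\|\Delta\|_F^2\le f'(1)-f'(0)\le4\|\Delta\|_F.$$
Thus $\|\Delta\|_F\le\eta:=4B/\lambda$, which is the first claim. Note that $\eta\le1/100$.

In the rest of the proof, primes on $s_i,u_i,c_i,w_i$ denote values computed with $A'$. For a retained observation common to both data sets, $e^{2(s_i'-s_i)}=u_i^\top e^{-\Delta}u_i$. We have $\|(e^{-\Delta}-\mathrm{Id})u_i\|\le1.01\|\Delta u_i\|$, and so
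$$|s_i'-s_i|\le\eta/2,\qquad|s_i'-s_i|\le\tfrac23\|\Delta u_i\|.$$
The derivative of $1/\cosh(s^+)$ has absolute value at most $2e^{-s}\tanh(s^+)$. The mean value theorem therefore gives

$$e^{s_i}|w_i-w_i'|\le2(c_i+c_i')\|\Delta u_i\|.\tag{10}$$

Let $T=\sum(c_i+c_i')u_iu_i^\top$, summed over the common observations. With $Q=A^{-1/2}A'^{1/2}$, we have $u_i=e^{s_i'-s_i}Qu_i'$ and $\|Q\|^2=\|e^\Delta\|\le e^\eta$. Lemma 3, applied to both data sets, yields $\|T\|\le8\lambda(1+e^{2\eta})\le17\lambda$.

For a unit vector $v$, (10) and the Cauchy–Schwarz inequality give
$$\Big|\sum(w_i-w_i')e^{s_i}\langle v,u_i\rangle\Big|\le2\sqrt{v^\top Tv}\,\sqrt{\operatorname{tr}(\Delta^2T)}\le34\lambda\eta=136B.$$
This bounds the contribution of the common observations to $\|A^{-1/2}(y-y')\|$. Since $e^s/\cosh(s^+)\le2$, the replaced observation and its replacement add at most $2+2e^{\eta/2}\le5$. The total is at most $150B$. $\square$

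### Proof of Lemma 5

We absorb both the noise and the observations in $J$ into the remaining weights. Let
$$M_J=M-\sum_{i\in J}c_iu_iu_i^\top,\qquad h=h_0+M_J^{-1}\sum_{i\in J}\big(w_ie^{s_i}+c_i\langle u_i,h_0\rangle\big)u_i.$$
By Lemma 3, $M_J\succeq(\lambda-2-k)\mathrm{Id}$, and $\lambda-2-k>5k$. By (4), each term in the last sum has norm at most $5/2$. Hence $\|h-h_0\|\le1/2$. Using (4) again,
$$\max_i|\langle u_i,h\rangle|\le1,\qquad\|h\|\le\sqrt D.$$

Because $Mh_0=\tau g$, the definition of $h$ gives $M_Jh=\tau g+\sum_{i\in J}w_ie^{s_i}u_i$. Consequently
$$A^{-1/2}\tilde y=\sum_{i\notin J}w_ie^{s_i}u_i+M_Jh=\sum_{i\notin J}\big(w_ie^{s_i}+c_i\langle u_i,h\rangle\big)u_i+\lambda\Pi h.$$
Set $\omega_i=w_i+c_ie^{-s_i}\langle u_i,h\rangle$ for retained indices outside $J$, and $\omega_i=0$ otherwise. Multiplying by $A^{1/2}$ gives
$$\tilde y=\sum_i\omega_iz_i+\lambda A^{1/2}\Pi h,\qquad\|\lambda A^{1/2}\Pi h\|\le\lambda e^{B/2}\sqrt D.$$

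It remains to check the weights of retained indices outside $J$. If $s_i\le0$, then $c_i=0$ and $\omega_i=1$. If $s_i>0$, then $e^{-s_i}\le w_i$, so $|\omega_i-w_i|\le c_iw_i$. In particular $\omega_i\in[0,2]$. Also $1-w_i\le1-w_i^2=c_i^2\le c_i$, which gives $|\omega_i-1|\le2c_i$.

By Lemma 3, $\sum_ic_i=\operatorname{tr}S\le8\lambda D$. Adding the indices in $J$ and the discarded ones,
$$\sum_{i=1}^n|\omega_i-1|\le16\lambda D+k+\lambda D\le18\lambda D.\qquad\square$$

### Proof of Lemma 6

Let $Y_i=\Sigma^{-1/2}(X_i-\mu)$ and $\beta=\kappa(m/n)^{1-1/q}$. Minkowski's inequality gives $\mathbb E\|Y_1\|^q\le(\kappa\sqrt d)^q$. Define
$$T=\kappa\sqrt d\,(n/t)^{1/q},\qquad J=\{i:\|Y_i\|>T\},\qquad\bar Y_i=Y_i\mathbf 1_{\{i\notin J\}}.$$
Then $\mathbb P[i\in J]\le t/n$. By (6), $|J|\le3t$ with probability at least $1-e^{-t}$.

Let $a=\kappa(n/m)^{1/q}$ and $\psi(u)=u+(|u|-a)^+$. Let $\omega$ be any weights as in Definition 2 that vanish on $J$, and let $v$ be a unit vector. Since $|\omega_i-1|\le1$ and $ma=n\beta$,

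$$\sum_i\omega_i\langle v,Y_i\rangle\le\sum_i\langle v,\bar Y_i\rangle+\sum_i|\omega_i-1|\,|\langle v,\bar Y_i\rangle|\le n\beta+\sum_i\psi(\langle v,\bar Y_i\rangle).\tag{11}$$

As $\mathbb EY_1=0$, Hölder's inequality and Assumption 1 give
$$\mathbb E\psi(\langle v,\bar Y_1\rangle)\le\kappa(t/n)^{1-1/q}+\kappa^qa^{1-q}\le2\beta.$$

Let $Z$ be the supremum over unit vectors $v$ of the centered version of the last sum in (11). By continuity, it is a supremum over a countable set. The function $\psi$ is $2$-Lipschitz and vanishes at $0$. Symmetrization and contraction [5, Chapter 11] give $\mathbb EZ\le4\,\mathbb E\|\sum_i\epsilon_i\bar Y_i\|\le4\sqrt{nd}$, where the $\epsilon_i$ are independent random signs. By (F2) with $\sigma=2$ and $U=4T$, with probability at least $1-e^{-t}$,
$$Z\le8\sqrt{nd}+2\sqrt{2nt}+\tfrac{16}3Tt.$$

Since $q\ge2$ and $m\ge dt$, we have $Tt/n=\kappa\sqrt d\,(t/n)^{1-1/q}\le\beta$. The right side of (11) is therefore at most $8\sqrt{nd}+2\sqrt{2nt}+\frac{25}3n\beta$, for all $v$ simultaneously. Taking the supremum over $v$ and dividing by $\sum_i\omega_i\ge n/2$ proves the lemma. $\square$
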